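# Stability versus sparsity in nonnegative estimation and variable selection for collinear high-dimensional data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The elastic-net and its nonnegative and adaptive versions aim to be sparse, accurate and stable under collinearity. This paper asks how far any estimator can be all three. In a Gaussian linear model with $p$ covariates and $q$ nonzero, nonnegative coefficients, call an estimator $L$-stable if its fitted values are $L$-Lipschitz in the response. For every design and every $L\ge2$, we give a nonnegative $L$-stable estimator with total squared prediction error $O(\sigma^2q\log p)$ and expected model size $O(q+q^2\log p/L)$. Under an identifiability margin it has the oracle property. It is not claimed to be computable in polynomial time. Our main result is a converse. If $p\ge q^5$, $n\ge q\log p$ and $s\ge q$, there is a design on which every equally accurate estimator that selects at most $s$ variables has $L\gtrsim\min\{q^2\log p/s,\ p^{q/(48s)}\}$. This holds even for signed estimators that are stable only with probability one half. Under these conditions, and for $3q\le s\le q\log p/(96\log q)$, the best stability constant in the worst case over designs therefore has exact order $1+q^2\log p/s$.

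**KEYWORDS**

Nonnegative estimation; variable selection; stability; collinearity; elastic-net; oracle property; lower bounds

## 1. Introduction

We work with the linear model

$$y=\mu^*+\varepsilon,\qquad \mu^*=X\beta^*,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$

where $X=(x_1,\dots,x_p)$ is a fixed $n\times p$ matrix and $p\ge3$. The vector $\beta^*$ is nonnegative and has at most $q\ge1$ nonzero entries. No restriction is placed on the correlations among the covariates. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries.

Best subset selection is sparse and attains the prediction bound $\|X\hat\beta-\mu^*\|^2=O(\sigma^2q\log p)$ on every design (Birgé and Massart 2001). This order is minimax on well-conditioned designs when $q$ is at most a small power of $p$ (Raskutti, Wainwright, and Yu 2011). But the fit jumps as $y$ varies, and Breiman (1996) made this instability a central concern of model selection. Fan and Li (2001) accordingly asked that an estimator be sparse, nearly unbiased and continuous.

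Convex penalties give 1-Lipschitz fitted values (Bellec and Tsybakov 2016). Under collinearity, however, the lasso and other separable penalties can lose the above rate (Zhang, Wainwright, and Jordan 2017; Bellec 2018). The elastic-net (Zou and Hastie 2005) and the adaptive elastic-net (Zou and Zhang 2009) add a ridge term and rescale the solution. Li, Yang, and Yang (2019) carried this approach to nonnegative coefficients, with index tracking in view. Their theory assumes that relevant and irrelevant covariates are nearly orthogonal. The oracle results for concave penalties (Zhang 2010; Loh and Wainwright 2017) also need eigenvalue conditions.

This leaves a basic question. When collinearity is arbitrary, how stable can a sparse and accurate estimator be? The closest result known to us is that of Xu, Caramanis, and Mannor (2012). They show that an algorithm which discards duplicated features cannot be uniformly stable under deletion of an observation. Their result does not relate the number of selected variables to the degree of stability. Cohen et al. (2022) construct optimal Lipschitz approximation schemes, but the output of those schemes need not be sparse in a given dictionary.

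We make three contributions.

First, for every design and every $L\ge2$, we give an $L$-stable nonnegative estimator with the accuracy of best subset selection and expected size $O(q+q^2\log p/L)$. It has the oracle property under an identifiability margin.

Second, and mainly, we prove a lower bound that covers all estimators. A count of degrees of freedom suggests that model size $s$ and stability constant $L$ need only satisfy $Ls\gtrsim q\log p$. We show that when $p\ge q^5$, $n\ge q\log p$ and $q\le s\le q\log p/(96\log q)$, some designs force

$$Ls\gtrsim q^2\log p .$$

The extra factor $q$ appears because collinearity can force variables to be exchanged in groups of order $q$. For $s\ge3q$ this matches the upper bound.

Third, in the same range of $n$ and $p$, we show that bounded stability always costs a logarithmic factor in model size in the worst case. In particular, on some designs every convex penalized least squares estimator with the optimal rate must select at least a constant multiple of $q\log p$ variables.

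The estimator is a version of the Q-aggregation of Dai, Rigollet, and Zhang (2012), and is related to the quadratic envelope of Carlsson (2019). Its risk bound and oracle property follow by familiar arguments. The bound on its model size and the lower bound are, to our knowledge, new.

Section 2 defines the estimator and the notion of stability. Section 3 states the upper and lower bounds. Section 4 discusses computation, and Section 5 gives two examples. Section 6 lists what remains open. Proofs are in the Appendix.

## 2. Methodology

For $S\subset\{1,\dots,p\}$, let $C_S$ be the convex cone generated by the columns $x_j$, $j\in S$, with $C_\emptyset=\{0\}$. Let $\Pi_S$ be the projection onto $C_S$, and $P_S$ the projection onto its linear span. Fix $\lambda>0$. The nonnegative best subsets for a response $z$ are

$$\mathcal A(z)=\operatorname*{arg\,min}_S\big\{\|z-\Pi_Sz\|^2+\lambda|S|\big\}.$$

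They are also the maximizers in

$$\varphi(z)=\max_S\tfrac12\big\{\|\Pi_Sz\|^2-\lambda|S|\big\}.$$

The function $\frac12\|\Pi_Sz\|^2=\max_{u\in C_S}\{\langle z,u\rangle-\frac12\|u\|^2\}$ is convex and differentiable, with gradient $\Pi_Sz$. Hence $\varphi$ is convex and

$$\partial\varphi(z)=\operatorname{conv}\{\Pi_Sz:S\in\mathcal A(z)\}.$$

For $L>1$, let $z=z(y)$ be the unique minimizer of $\frac{L-1}2\|z\|^2-L\langle y,z\rangle+\varphi(z)$. We define the fitted values $\hat\mu=\hat\mu(y)$ by the optimality condition

$$\hat\mu=Ly-(L-1)z\in\partial\varphi(z).\tag{2}$$

Thus $\hat\mu$ is an average of tied best subset fits to the adjusted response

$$z=y+\alpha(y-\hat\mu),\qquad \alpha=1/(L-1).$$

Write

$$\hat\mu=\sum_{i=1}^N\theta_iu_i,\qquad u_i=\Pi_{S_i}z,\quad S_i\in\mathcal A(z),\quad \theta_i\ge0,\quad\sum_i\theta_i=1,\tag{3}$$

with the smallest possible $N=N(y)$, breaking ties by a fixed order on collections of subsets. By Carathéodory's argument, all $\theta_i$ are positive and the $u_i$ are affinely independent.

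Since $\lambda>0$, the columns in each $S_i$ are linearly independent. So $u_i=Xb_i$ for a unique nonnegative $b_i$ supported on $S_i$. We call

$$\hat\beta=\sum_{i=1}^N\theta_ib_i$$

the *nonnegative subset elastic-net*. The name is explained in Section 4. Clearly $\hat\beta$ is nonnegative and $X\hat\beta=\hat\mu$. All these maps are semialgebraic, and hence measurable.

**Theorem 1.** *For every $X$, $\lambda>0$ and $L>1$,*

$$\|\hat\mu(y)-\hat\mu(y')\|^2\le L\,\langle\hat\mu(y)-\hat\mu(y'),\,y-y'\rangle\qquad\text{for all }y,y'.\tag{4}$$

*In particular, $\hat\mu$ is $L$-Lipschitz. At every point where $\hat\mu$ is differentiable,*

$$\operatorname{div}\hat\mu(y)\ge L\,\{N(y)-1\}.\tag{5}$$

**Remark 1.** Inequality (5) says that each additional model in the average uses $L$ degrees of freedom. It plays the role of the identity between degrees of freedom and the rank of the active set for the lasso (Tibshirani and Taylor 2012).

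For the lower bound we use a deliberately weak notion of success.

**Definition 1.** Fix $X$ and $q$, and let $L\ge1$. An estimator $\tilde\beta:\mathbb R^n\to\mathbb R^p$ is *of class $(L,s,K)$* if there is a Borel set $G\subset\mathbb R^n$ with the following properties.

1. $\|X\tilde\beta(y)-X\tilde\beta(y')\|\le L\|y-y'\|$ for all $y,y'\in G$.
2. $\|\tilde\beta(y)\|_0\le s$ for all $y\in G$.
3. For every nonnegative $\beta^*$ with $\|\beta^*\|_0\le q$,
$$P\big(y\in G,\ \|X\tilde\beta(y)-X\beta^*\|^2\le K\sigma^2q\log p\big)\ge\tfrac12 .$$

Such an estimator may have negative entries, may depend on $q$ and $\sigma$, and may be discontinuous outside $G$. Stability refers to fitted values because coefficients need not be identifiable. The definition is unaffected by positive rescaling of the columns.

**Definition 2.** The *price of stability* is

$$L^*(s,K)=\sup_{X\in\mathbb R^{n\times p}}\ \inf\{L\ge1:\text{some estimator is of class }(L,s,K)\}.$$

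## 3. Statistical theory

The upper bounds use the following conditions. In (C2), the mean $\mu^*$ need not be exactly sparse.

(C1) $L\ge2$ and $\lambda\ge1024\,\sigma^2\log p$.

(C2) There is a nonnegative $\beta$ with $\|\beta\|_0\le q$ and $\|\mu^*-X\beta\|^2\le\sigma^2q\log p$.

(C3) $\mu^*=X\beta^*$, where $\beta^*$ is nonnegative with support $S^*$ of size $q$, and

$$\|(I-P_T)\mu^*\|^2\ge3\lambda\,|S^*\setminus T|\qquad\text{for all }T\text{ with }|T|\le2q .$$

The estimator does not use $q$. We have not tried to optimize numerical constants.

**Theorem 2.** *Under (C1) and (C2), for every design,*

$$E\|\hat\mu-\mu^*\|^2\le3\lambda q,\qquad E(N-1)\le\frac{\lambda q}{\sigma^2L},\qquad E\|\hat\beta\|_0\le4q+\frac{3\lambda q^2}{\sigma^2L}.$$

*Moreover, for every $s\ge3q$,*

$$P\big(\|\hat\mu-\mu^*\|^2\le3\lambda q,\ \|\hat\beta\|_0\le s\big)\ge1-p^{-2q}-\frac{6\lambda q^2}{\sigma^2Ls}.\tag{6}$$

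**Remark 2.** Take $\lambda\asymp\sigma^2\log p$. With $L=2$, the expected model size is $O(q^2\log p)$. With $L\asymp q\log p$, it is $O(q)$. Neither bound involves the correlations or the size of the coefficients. Signed coefficients are covered by applying the method to $(X,-X)$.

**Theorem 3.** *Under (C1) and (C3), with probability at least $1-p^{-6}$, the estimator $\hat\beta$ has support $S^*$ and equals the least squares estimator on $S^*$. Hence the law of $\hat\beta_{S^*}$ is within total variation distance $p^{-6}$ of*

$$N\big(\beta^*_{S^*},\ \sigma^2(X_{S^*}^TX_{S^*})^{-1}\big).$$

**Remark 3.** This gives the oracle property as $p\to\infty$, for every $L\ge2$. Condition (C3) is a separation condition of the kind used for best subset selection (Shen, Pan, and Zhu 2012). It holds if all principal submatrices of $X^TX/n$ of order at most $3q$ have eigenvalues at least $\kappa$, and $\min_{j\in S^*}\beta_j^{*2}\ge3\lambda/(n\kappa)$. No irrepresentable or partial orthogonality condition is needed.

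We now state the main result.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $K\ge2$, and let $n,p,q,s$ be integers with $s\ge q$, $p\ge q^5$ and $n\ge q\log p$. Then there is an $n\times p$ design on which every estimator of class $(L,s,K)$ satisfies*

$$L\ \ge\ \frac{c}{\log K}\,\min\left\{\frac{q^2\log p}{s},\ \frac{p^{\,q/(48s)}}{K}\right\}.\tag{7}$$

**Corollary 1.** *Fix $K\ge3072$. Suppose that $p\ge q^5$, $n\ge q\log p$, $s\ge3q$ and $96\,s\log q\le q\log p$. Then*

$$c_K\Big(1+\frac{q^2\log p}{s}\Big)\ \le\ L^*(s,K)\ \le\ C\Big(1+\frac{q^2\log p}{s}\Big),$$

*where $C$ is absolute and $c_K>0$ depends only on $K$. The upper bound is attained by a nonnegative estimator that is Lipschitz on all of $\mathbb R^n$.*

**Remark 4.** Li, Yang, and Yang (2019) allow $\log p$ and $q$ to grow as powers of $n$. In that regime, with $q\log p\le n$, Corollary 1 applies to $s=C'q$ for every fixed $C'\ge3$ once $n$ is large. Keeping the model size proportional to $q$ then costs a stability constant of order exactly $q\log p$ in the worst case.

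**Remark 5.** Fix $K$ and $L$, and let $n,p,q$ be as in Theorem 4. By (7), there is $c'=c'(K,L)>0$ such that, whenever $q\le s\le c'q\log p$, some design admits no estimator of class $(L,s,K)$.

With $L=1$, this covers least squares with any fixed convex penalty and any convex constraint, even if both depend on $X$. With $L=1+\lambda_2/n$, it covers the nonnegative adaptive elastic-net with ridge parameter $\lambda_2$ and deterministic weights. Data-dependent weights, concave penalties and refitting are all subject to (7) as well, with whatever stability constant they achieve.

## 4. Estimation algorithm

Put $\nu=1-1/L$. The fit $\hat\mu$ is the unique optimal value of $\mu=\sum_S\theta_Su_S$ in the problem

$$\min\ \frac1L\|y-\mu\|^2+\nu\sum_S\theta_S\big(\|y-u_S\|^2+\lambda|S|\big),\tag{8}$$

where $\theta$ is a probability vector and $u_S\in C_S$.

To see this, let $z=z(y)$. The definition of $\varphi$ gives

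$$\sum_S\theta_S(\|u_S\|^2+\lambda|S|)\ge2\langle z,\mu\rangle-2\varphi(z),$$

with equality for the representation (3). Since $y-\nu z=\hat\mu/L$, the objective in (8) is at least $\|\mu-\hat\mu\|^2/L$ plus a constant, and (3) attains that constant.

Problem (8) is a Q-aggregation criterion. It is convex in the variables $(\theta_S,\theta_Su_S)$. After the substitution $\mu=Lw$, it becomes

$$\hat\mu=(1+\lambda_2)\operatorname*{arg\,min}_w\big\{\|y-w\|^2+R(w)\big\},\qquad \lambda_2=L-1 .$$

Here $R$ is the convex envelope of

$$w\mapsto\lambda_2\|w\|^2+\lambda_1\min\{\|\beta\|_0:\beta\text{ nonnegative},\ X\beta=w\},\qquad\lambda_1=(L-1)\lambda/L^2 .$$

This is the form of the elastic-net: a ridge term, a sparsity penalty and a final rescaling. The ridge term acts on fitted values, and the two penalties are convexified together. The rescaling factor is the stability constant.

Once $z$ and $\hat\mu$ are known, (3) requires finding the tied best subsets and a smallest collection of them that represents $\hat\mu$. Evaluating $\varphi$ is itself a best subset problem. The estimator therefore shows what is statistically possible, and we make no claim of efficient computation.

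## 5. Examples

### 5.1. Example 1

Suppose that the columns are orthonormal, and put $t_j=x_j^Ty$. Then (2) separates over coordinates and gives

$$\hat\beta_j=\begin{cases}0,&t_j\le\nu\sqrt\lambda,\\ L(t_j-\nu\sqrt\lambda),&\nu\sqrt\lambda<t_j<\sqrt\lambda,\\ t_j,&t_j\ge\sqrt\lambda.\end{cases}$$

This is the nonnegative form of firm thresholding (Gao and Bruce 1997). Variables enter and leave one at a time. Under (1) and (C1), the choice $L=2$ already gives at most $q$ variables with high probability.

### 5.2. Example 2

The design in Theorem 4 is a factor model. Each column has independent Gaussian loadings on $2s$ dominant factors and on $d\asymp q\log p$ weak factors. The following description is informal; the proof is in the Appendix.

The sums of $q$ columns are so numerous that, after noise is added, they are statistically indistinguishable from a Gaussian vector spread over all the factors. An accurate fit must therefore follow the response in all $d$ weak directions.

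A stable fit can only change its coefficients appreciably along combinations of its active columns that nearly cancel the dominant factors. Any $s$ columns admit only $O(s/q)$ independent combinations of this kind. So the fit must follow $d$ directions while moving in only $O(s/q)$ directions at a time, and its speed must be of order $dq/s$.

The first step is a soft covering argument in the sense of Wyner (1975). The use of a rigid random solution space to exclude stable procedures is in the spirit of the overlap gap method (Gamarnik 2021). Here the conclusion comes from a comparison of volumes.

## 6. Concluding remarks

For Gaussian errors and arbitrary designs, we have determined the order of the best stability constant of a rate-optimal estimator with $s$ variables, in the range of Corollary 1. When the support is identifiable in the sense of (C3), a 2-stable estimator recovers it exactly. Without identifiability, stability must in general be paid for with additional variables.

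Two questions remain. First, when $q$ grows and $s$ is larger than a constant multiple of $q\log p/\log q$, the bounds need not match. For bounded $L$, the worst-case model size lies between the orders $q\log p$ and $q^2\log p$, and we do not know where. Second, it would be useful to identify classes of collinear designs on which Theorem 2 can be matched in polynomial time.

## Appendix: Proofs of theorems

We use the following standard facts.

- A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant (Kirszbraun 1934).
- A Lipschitz map is differentiable almost everywhere, and its derivative vanishes almost everywhere on its zero set. If the map is injective, the change of variables formula holds (Evans and Gariepy 2015).
- For Lipschitz $f$, $E\langle\varepsilon,f(y)\rangle=\sigma^2E\operatorname{div}f(y)$ (Stein 1981).
- A $d\times s$ standard Gaussian matrix has expected operator norm at most $\sqrt d+\sqrt s$. A 1-Lipschitz function of it exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001).
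- $E\exp(\chi^2_j/4)=2^{j/2}$.

**Proof of Theorem 1.** Let $\delta y$, $\delta z$ and $\delta\mu$ denote the differences between the quantities at $y$ and at $y'$. Monotonicity of $\partial\varphi$ gives $\langle\delta\mu,\delta z\rangle\ge0$. By (2),

$$L\langle\delta\mu,\delta y\rangle=\|\delta\mu\|^2+(L-1)\langle\delta\mu,\delta z\rangle\ge\|\delta\mu\|^2,$$

which is (4).

Let $V$ be the span of the differences $u_i-u_1$ in (3). It has dimension $N-1$. Since all $\theta_i$ are positive, $\hat\mu+tLv\in\partial\varphi(z)$ for $v\in V$ and small $|t|$. Hence (2) holds at $y+tv$ with the same $z$, and

$$\hat\mu(y+tv)=\hat\mu(y)+tLv .$$

If the Jacobian $J$ exists at $y$, then $Jv=Lv$ on $V$. By (4), $\langle Jv,v\rangle\ge0$ for all $v\in\mathbb R^n$. Computing the trace in an orthonormal basis that extends a basis of $V$ gives (5). ∎

**Proof of Theorem 2.** Let $v=X\beta$ be given by (C2), and let $S_0$ be the support of $\beta$. Put $w=y-v$ and $e_0=\hat\mu-v$.

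*Step 1: the noise.* Define

$$\xi_0=\max_S\big\{\|P_{S\cup S_0}\varepsilon\|^2-8\sigma^2|S|\log p\big\}\ge0,\qquad \xi=2\xi_0+2\sigma^2q\log p .$$

Then

$$Ee^{\xi_0/(4\sigma^2)}\le\sum_S2^{(q+|S|)/2}p^{-2|S|}=2^{q/2}(1+\sqrt2/p^2)^p\le e\,2^{q/2}.$$

Jensen's inequality gives $E\xi_0\le6\sigma^2q$. Markov's inequality gives $P(\xi_0>15\sigma^2q\log p)\le p^{-2q}$. By (C1),

$$E\xi\le\lambda q/64,\qquad P(\xi>\lambda q/32)\le p^{-2q}.\tag{A.1}$$

By (C1) and (C2), for every $S$,

$$\max\big\{\|P_{S\cup S_0}w\|^2,\ \|P_{S\cup S_0}\varepsilon\|^2\big\}\le\xi+\lambda|S|/64.\tag{A.2}$$

*Step 2: the active models.* Put $\Delta_i=\|u_i-v\|^2$ and $M=\lambda q+8\xi$. Since $S_i\in\mathcal A(z)$ and $v\in C_{S_0}$,

$$\|z-u_i\|^2+\lambda|S_i|\le\|z-v\|^2+\lambda q .$$

We have $z-v=(1+\alpha)w-\alpha e_0$ with $0<\alpha\le1$. Expanding the squares gives

$$\Delta_i+\lambda|S_i|\le\lambda q+2(1+\alpha)\langle w,u_i-v\rangle-2\alpha\langle e_0,u_i-v\rangle .$$

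The middle term on the right is at most $\Delta_i/2+8\|P_{S_i\cup S_0}w\|^2$. By (A.2),

$$\tfrac12\Delta_i+\tfrac78\lambda|S_i|\le M-2\alpha\langle e_0,u_i-v\rangle.\tag{A.3}$$

Let $\bar\Delta=\sum_i\theta_i\Delta_i$ and $\bar q=\sum_i\theta_i|S_i|$. Averaging (A.3) gives

$$\tfrac12\bar\Delta+\tfrac78\lambda\bar q+2\alpha\|e_0\|^2\le M.\tag{A.4}$$

Since $\|e_0\|^2\le\bar\Delta$, it follows that $\|e_0\|^2\le2M/(1+4\alpha)$. Hence $2\alpha^2\|e_0\|^2\le4M/5$. Now use $-2\alpha\langle e_0,u_i-v\rangle\le\Delta_i/2+2\alpha^2\|e_0\|^2$ in (A.3) to obtain

$$|S_i|\le\frac{72M}{35\lambda}\qquad\text{for every }i.\tag{A.5}$$

*Step 3: prediction error.* By (A.1), $E\|e_0\|^2\le2EM\le9\lambda q/4$. Also $\|v-\mu^*\|\le\sqrt{\lambda q}/32$. The triangle inequality gives the first assertion.

On the event $\mathcal E=\{\xi\le\lambda q/32\}$ we have $M\le5\lambda q/4$. On this event, (A.4) and (A.5) give

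$$\|\hat\mu-\mu^*\|^2\le3\lambda q,\qquad\|\hat\beta\|_0\le3qN.\tag{A.6}$$

*Step 4: model size.* By (A.2) and (A.4),

$$\langle\varepsilon,e_0\rangle\le\sum_i\theta_i\big(\Delta_i/4+\|P_{S_i\cup S_0}\varepsilon\|^2\big)\le\bar\Delta/4+\xi+\lambda\bar q/64\le M/2+\xi .$$

The expectation of the right side is at most $\lambda q$. Stein's identity and (5) now give

$$\sigma^2L\,E(N-1)\le\sigma^2E\operatorname{div}\hat\mu=E\langle\varepsilon,e_0\rangle\le\lambda q .$$

Next, $E\|\hat\beta\|_0\le3q\,EN+p\cdot p^{-2q}$, which gives the third assertion.

Finally, let $j=\lfloor s/(3q)\rfloor\ge s/(6q)$. By (A.6), the event in (6) contains $\mathcal E\cap\{N\le j\}$. Markov's inequality applied to $N-1$ proves (6). ∎

**Proof of Theorem 3.** Write $P=P_{S^*}$ and put

$$z_0=y+\alpha(y-Py)=\mu^*+\tilde\varepsilon,\qquad\tilde\varepsilon=P\varepsilon+(1+\alpha)(I-P)\varepsilon .$$

The covariance of $\tilde\varepsilon$ is at most $4\sigma^2I$.

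For $T\ne S^*$, let $U=T\cup S^*$, $a=|S^*\setminus T|$ and $b=|T\setminus S^*|$. The projections $P_U-P_T$ and $P_U-P$ have rank at most $a+b$. Consider the bounds

$$\|(P_U-P_T)\tilde\varepsilon\|^2\le\lambda(a+b)/8,\qquad\|(P_U-P)\tilde\varepsilon\|^2\le\lambda(a+b)/8.\tag{A.7}$$

Each fails with probability at most $(\sqrt2p^{-8})^{a+b}$. At most $p^t$ sets have $a+b=t$. So (A.7) holds for all $T\neq S^*$ outside an event of probability at most

$$2\sum_{t\ge1}(\sqrt2p^{-7})^t\le p^{-6}.$$

Assume from now on that (A.7) holds.

First take $T=S^*\setminus\{j\}$. Condition (C3) gives $\beta_j^{*2}\|(I-P_T)x_j\|^2\ge3\lambda$, so $X_{S^*}$ has full column rank. If $\hat\beta^{o}$ is the least squares estimator on $S^*$, then

$$|\hat\beta^{o}_j-\beta^*_j|\,\|(I-P_T)x_j\|=\|(P-P_T)\tilde\varepsilon\|\le\sqrt{\lambda/8}.$$

Thus every $\hat\beta_j^{o}$, $j\in S^*$, is positive, and $\Pi_{S^*}z_0=Pz_0=Py$.

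Now take any $T\ne S^*$. Since $C_T$ lies in the span of $X_T$, the best subset criterion at $z_0$ for $T$ exceeds that for $S^*$ by at least

$$\|(I-P_T)\mu^*+(P_U-P_T)\tilde\varepsilon\|^2-\|(P_U-P)\tilde\varepsilon\|^2+\lambda(b-a).$$

If $b\ge2a$, this is at least $\lambda(b-a)-\lambda(a+b)/8>0$. If $b<2a$, then $|T|\le2q$. By (C3) and $\|u+u'\|^2\ge\|u\|^2/2-\|u'\|^2$, the excess is at least

$$\tfrac32\lambda a-\tfrac14\lambda(a+b)+\lambda(b-a)>0 .$$

Hence $\mathcal A(z_0)=\{S^*\}$ and $\partial\varphi(z_0)=\{Py\}$. Since $Ly-(L-1)z_0=Py$, condition (2) holds with $z=z_0$. Therefore $\hat\beta=\hat\beta^{o}$. ∎

The proof of Theorem 4 uses three lemmas. The first says that a map which stays near the identity, but moves in few directions, must move fast.

**Lemma 1.** *Let $L\ge1$, let $g:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz, and let $\gamma=N(0,\tau^2I_d)$. Let $G'$ be a Borel set with $\gamma(G')\ge1/4$. Suppose that for almost every $w\in G'$:*

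*(a) $\|w\|\le2\tau\sqrt d$ and $\|g(w)-w\|\le\tau\sqrt d/25$;*

*(b) there is a subspace of codimension at most $\rho$ on which $\|Dg(w)v\|\le\|v\|/4$.*

*Then $L\ge d/\{6(\rho+1)\}$.*

*Proof.* We may assume $\rho<d$. Put $t=1/(2L)\le1/2$ and

$$\Psi(w)=w+t\{w-g(w)\}.$$

Then $\|\Psi(w)-\Psi(w')\|\ge\|w-w'\|/2$. So $\Psi$ is injective, and all singular values of $D\Psi$ are at least $1/2$.

By (b) and the min-max principle, at almost every point of $G'$ at least $d-\rho$ of these singular values are at least $1+3t/4$. Since $\log(1+3t/4)\ge0.6t$ and $2(1+3t/4)\le4$,

$$|\det D\Psi|\ge(1+3t/4)^{d-\rho}\,2^{-\rho}\ge4^{-\rho}e^{0.6td}.$$

By (a), $\|\Psi(w)\|^2-\|w\|^2\le0.2\,t\tau^2d$. The density of $\gamma$ at $\Psi(w)$ is therefore at least $e^{-0.1td}$ times its density at $w$. Changing variables,

$$1\ge\gamma(\Psi(G'))\ge4^{-\rho}e^{td/2}\,\gamma(G')\ge4^{-\rho-1}e^{d/(4L)}.$$

The claim follows because $4\log4<6$. ∎

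For the next two lemmas, put

$$m=q\log p,\qquad B=p^{q/(8s)},\qquad\tau=400K,\qquad d=\Big\lfloor\frac{m}{8\log\tau}\Big\rfloor.\tag{A.8}$$

Assume that $B\ge2$, $d\ge8$, $s\ge q$ and $p\ge q^5$. Then $s\le m/5\le p$ and $d+2s\le m/2$.

Let $Z\in\mathbb R^{d\times p}$ and $Z'\in\mathbb R^{2s\times p}$ be independent standard Gaussian matrices. Define

$$Q=\sqrt{\frac{\tau^2-1}{q}}\,Z,\qquad H=\sqrt{\frac{B-1}{q}}\,Z',\qquad X=\begin{pmatrix}Q\\H\\0\end{pmatrix}\in\mathbb R^{n\times p}.$$

Fix $q$ disjoint blocks of $\ell=\lfloor p/q\rfloor$ columns each. For $J\in\{1,\dots,\ell\}^q$, let $\mu_J$ be the sum over $i$ of the $J_i$-th column of block $i$. Each $\mu_J$ is the mean of a model with nonnegative $q$-sparse coefficients. Set

$$\bar P=\ell^{-q}\sum_JN(\mu_J,I_n),\qquad P_0=N\big(0,\operatorname{diag}(\tau^2I_d,\ BI_{2s},\ I_{n-d-2s})\big).$$

**Lemma 2.** *The chi-square divergence satisfies $E_X\,\chi^2(\bar P\,\|\,P_0)\le\exp(2p^{-1/10})-1$.*

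*Proof.* Let $p_J$ and $p_0$ be the densities of $N(\mu_J,I_n)$ and $P_0$. For independent uniform $J$ and $J'$,

$$1+E_X\chi^2(\bar P\,\|\,P_0)=E_{J,J'}\int\frac{E_X[p_J(y)p_{J'}(y)]}{p_0(y)}\,dy .$$

Let $\omega$ be the fraction of blocks in which $J$ and $J'$ agree. The function $E_X[p_J(y)p_{J'}(y')]$ is a product over coordinates of bivariate normal densities. Consider a coordinate whose variance under $P_0$ is $a$. Both marginals have variance $a$, and the correlation is $\varrho=\omega(1-1/a)$.

Let $\phi_\varrho$ be the standard bivariate normal density with correlation $\varrho$, and $\phi$ the standard normal density. Direct integration gives

$$\int\frac{\phi_\varrho(t,t)}{\phi(t)}\,dt=\frac1{1-\varrho}.$$

By the weighted arithmetic-geometric mean inequality, $1-\varrho=(1-\omega)+\omega/a\ge a^{-\omega}$. The integral over $\mathbb R^n$ is therefore at most

$$(\tau^{2d}B^{2s})^\omega\le p^{q\omega/2},$$

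by (A.8). The count $q\omega$ is binomial with parameters $q$ and $1/\ell$. Hence

$$1+E_X\chi^2\le(1+\sqrt p/\ell)^q\le\exp(2q^2/\sqrt p)\le\exp(2p^{-1/10}).\qquad∎$$

**Lemma 3.** *Let $r\ge192s/q$ be an integer, and put $\delta=16\tau\sqrt{m/r}\,B^{-1/4}$. The following holds with probability at least $1-5/p$. For every $T$ with $|T|=s$, there is a subspace $V_T\subset\mathbb R^T$ of codimension at most $2(r-1)$ such that*

$$\|Q_Tb\|\le\delta\,\|H_Tb\|\qquad\text{for all }b\in V_T .$$

*Proof.* If $r>s$, take $V_T=\{0\}$. Assume $r\le s$.

*The weak factors.* The Euclidean norm of the $r$ largest singular values of $Z_T$ is a 1-Lipschitz function of $Z_T$. Its mean is at most $\sqrt r(\sqrt d+\sqrt s)$. It exceeds its mean by $2\sqrt{s\log p}$ with probability at most $p^{-2s}$. So, outside an event of probability $p^{-s}$, the $r$-th largest singular value of every $Z_T$ is at most

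$$\sqrt d+\sqrt s+2\sqrt{s\log p/r}\le4\sqrt m .$$

On a subspace of codimension at most $r-1$, we then have

$$\|Q_Tb\|\le4\tau\sqrt{m/q}\,\|b\|.\tag{A.9}$$

*The dominant factors.* Put $\eta=\sqrt r\,B^{-1/4}/e$ and $W=(Z_T')^TZ_T'$. Suppose that $Z'_T$ has $r$ singular values at most $\eta$. The $r$-th elementary symmetric function of the eigenvalues of $W^{-1}$ is the sum of its principal minors of order $r$. Therefore

$$\sum_{I\subset T,\ |I|=r}\det\big[(W^{-1})_{II}\big]\ge\eta^{-2r}.$$

Writing $D_{T,I}=1/\det[(W^{-1})_{II}]$, we find some $I$ with

$$D_{T,I}\le\binom sr\eta^{2r}\le\big(sB^{-1/2}/e\big)^r.\tag{A.10}$$

By the Schur complement formula, $D_{T,I}$ is the Gram determinant of the columns in $I$ after the other $s-r$ columns have been projected out. By Gram–Schmidt, it is a product of independent chi-square variables with $s+1,\dots,s+r$ degrees of freedom.

The Chernoff bound gives $P(\chi_s^2\le xs)\le(ex)^{s/2}$ for all $x>0$. Thus $(e\chi^2_s/s)^{s/2}$ stochastically dominates a uniform variable on $(0,1)$. Consequently,

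$$E(\chi^2_j)^{-s/4}\le2(e/s)^{s/4}\qquad\text{for all }j\ge s .$$

Apply Markov's inequality to $D_{T,I}^{-s/4}$. For fixed $T$ and $I$, the probability of (A.10) is at most

$$2^rB^{-rs/8}\le2^sp^{-3s}.$$

There are at most $(2p)^s$ pairs $(T,I)$. So, outside an event of probability $(4/p^2)^s$, every $Z_T'$ has fewer than $r$ singular values at most $\eta$. Since $B-1\ge B/2$, on a subspace of codimension at most $r-1$ we then have

$$\|H_Tb\|\ge\frac{B^{1/4}}{e\sqrt2}\sqrt{r/q}\,\|b\|.\tag{A.11}$$

Let $V_T$ be the intersection of the subspaces in (A.9) and (A.11). The claim follows because $4e\sqrt2<16$. ∎

**Proof of Theorem 4.** By scaling, take $\sigma=1$. Use the notation (A.8), and put

$$\Lambda=\min\{qm/s,\ B^{1/6}/K\}\le m .$$

We must show that $L\ge c\Lambda/\log K$.

*Step 1: reductions.* We have $\log\tau\le10\log K$. Suppose that $B<2$, or $d<8$, or $p$ is below an absolute constant $p_1$. In each case $\Lambda/\log K$ is bounded by an absolute constant. The claim then follows from $L\ge1$, for any design, if $c$ is small.

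So assume $B\ge2$, $d\ge8$ and $p\ge p_1$. Then

$$d\ge\frac m{16\log\tau}\ge\frac{m}{160\log K}.\tag{A.12}$$

Let

$$r=\big\lceil\max\{192s/q,\ 900KmB^{-1/6}\}\big\rceil .$$

Since $s\ge q$, we have $m/r\ge\Lambda/1800$. Since $(64\tau)^{2/3}\le900K$, the number $\delta$ in Lemma 3 satisfies

$$\delta\,\frac mr=16\tau\Big(\frac mr\Big)^{3/2}B^{-1/4}\le\frac14.\tag{A.13}$$

Total variation distance is at most $\frac12\sqrt{\chi^2}$. If $p_1$ is large enough, Lemmas 2 and 3 therefore give a realization of $X$ for which the conclusion of Lemma 3 holds and $\mathrm{TV}(\bar P,P_0)\le1/8$. Fix this design.

Take an estimator of class $(L,s,K)$, with set $G$ and fitted values $f=X\tilde\beta$. It suffices to prove

$$L\ge\frac d{12r},\tag{A.14}$$

because (A.12) and $m/r\ge\Lambda/1800$ then give (7). If $L>m/r$, (A.14) is immediate. So assume $L\le m/r$. By (A.13), $\delta L\le1/4$.

*Step 2: the fit follows the response in the weak directions.* Write $y=(w,y')$, where $w$ consists of the first $d$ coordinates. Let $f_1$ denote the first $d$ coordinates of $f$.

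Under $N(\mu_J,I_n)$, with probability at least $1/2-P(\chi^2_d>4d)$, we have $y\in G$ and

$$\|f_1(y)-w\|\le\sqrt{Km}+2\sqrt d\le\big(4\sqrt{K\log\tau}+2\big)\sqrt d\le\tau\sqrt d/25 .$$

Here we used (A.12), $\tau=400K$ and $K\ge2$. The same probability bound holds under the mixture $\bar P$.

Chebyshev's inequality gives $P(\chi^2_d>4d)\le2/(9d)\le1/36$. Hence the Borel set

$$\mathcal G=\big\{y\in G:\ \|f_1(y)-w\|\le\tau\sqrt d/25,\ \ \|w\|\le2\tau\sqrt d\big\}$$

satisfies

$$P_0(\mathcal G)\ge\tfrac12-\tfrac2{36}-\tfrac18>\tfrac14 .$$

Under $P_0$, the vector $w$ has law $\gamma=N(0,\tau^2I_d)$ and is independent of $y'$. By Fubini's theorem, there is a value of $y'$ for which the slice $G'=\{w:(w,y')\in\mathcal G\}$ has $\gamma(G')\ge1/4$.

*Step 3: the fit moves in few directions.* Extend $w\mapsto f(w,y')$ from $G'$ to an $L$-Lipschitz map $F:\mathbb R^d\to\mathbb R^n$. Let $g$ consist of the first $d$ coordinates of $F$. Then $g$ satisfies condition (a) of Lemma 1.

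The estimator has at most $s$ nonzero entries on $G$. So $G'$ is covered by the finitely many sets

$$E_T=\{w:(I-P_T)F(w)=0\},\qquad|T|=s .$$

At almost every $w\in E_T$, the derivative of $(I-P_T)F$ vanishes. At such a point, $DF(w)=X_TA$ for some linear map $A:\mathbb R^d\to\mathbb R^T$.

The subspace $A^{-1}(V_T)$ has codimension at most $2(r-1)$. For $v$ in this subspace, Lemma 3 gives

$$\|Dg(w)v\|=\|Q_TAv\|\le\delta\|H_TAv\|\le\delta\|DF(w)v\|\le\delta L\|v\|\le\|v\|/4 .$$

Thus condition (b) of Lemma 1 holds with $\rho=2(r-1)$. The lemma gives $L\ge d/\{6(2r-1)\}$, which implies (A.14). ∎

**Proof of Corollary 1.** For the upper bound, take

$$\lambda=1024\sigma^2\log p,\qquad L=\max\{2,\ 18432\,q^2\log p/s\},\qquad G=\{y:\|\hat\beta(y)\|_0\le s\}.$$

The right side of (6) is at least $1-1/9-1/3>1/2$. By Theorems 1 and 2, $\hat\beta$ is of class $(L,s,3072)$ on every design.

For the lower bound, put $x=q\log p/s$. By assumption, $e^{x/96}\ge q$. Hence

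$$p^{q/(48s)}=e^{x/96}e^{x/96}\ge qx/96 .$$

Theorem 4 now gives $L^*(s,K)\ge c\,qx/(96K\log K)$. Together with $L^*(s,K)\ge1$, this proves the claim. ∎
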